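# Extrapolated Shifted Compression: Optimal Rates for Heterogeneous Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized DIANA theorem of Shulgin and Richtárik gives linear convergence for distributed strongly convex optimization when each worker has its own smoothness constant, unbiased compressor and contractive compressor. Accelerated variants of DIANA are optimal for identical workers, but their guarantees multiply the compression variance of one worker by the smoothness constant of another. We determine the optimal number of communication rounds in the heterogeneous setting, up to an absolute constant. Each worker contributes a separate term, and the complexity is the maximum of these terms and Nesterov's $\sqrt\kappa$. A worker's smoothness constant counts only up to the sum of the constants of the other workers. The upper bound comes from a new method that compresses an extrapolated gradient, using one gradient and one message per worker per round. The lower bound holds for all randomized methods, without a span assumption.

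## 1 INTRODUCTION

This paper studies the problem

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{$\star$}$$

in which only worker $i$ can evaluate the convex $L_i$-smooth function $f_i$. The average $f$ is $L$-smooth and $\mu$-strongly convex, and $\kappa:=L/\mu$. Messages from the workers to a master are compressed, while the master's broadcasts are free.

**Compression with shifts.** DIANA (Mishchenko et al., 2019) converges linearly by compressing the difference between a gradient and a learned shift. Theorem 3 of Shulgin and Richtárik (2022) lets worker $i$ combine an unbiased compressor of variance $\omega_i$ with a contractive compressor of parameter $\delta_i$. For identical workers they report the complexity $\tilde\omega+\kappa(1+\tilde\omega/n)$, where $\tilde\omega=\omega(1-\delta)$. This is the theorem we improve.

**Accelerated methods.** ADIANA (Li et al., 2020) adds Katyusha momentum (Allen-Zhu, 2017) to DIANA, and He et al. (2023) sharpened its analysis. The method 2Direction (Tyurin and Richtárik, 2023) distinguishes $L$ from $L_{\max}$, but retains the term $\omega_{\max}\sqrt{L_{\max}/(n\mu)}$. The local training method of Condat et al. (2026) is analyzed with common constants. The closest heterogeneous result we know is ADIANA+ (Safaryan et al., 2021). Its bound still pairs the largest $\omega_i$ with the smoothness constants of other workers.

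**Lower bounds.** He et al. (2023) proved that ADIANA is optimal among linear-spanning methods when $\omega_i\equiv\omega$ and $L_i\equiv L$. We know of no matching bounds for general $(L,L_i,\omega_i,\delta_i)$.

**Table 1:** Numbers of rounds with unbiased compressors, omitting constants and the factor $\log(1/\varepsilon)$. Here $\chi:=\max_i\omega_iL_i/(n\mu)$, and $\kappa_i$ is defined in (1). The ADIANA+ row specializes a result for sparsifiers and smoothness matrices to scalar smoothness.

| Method | Rounds | Reference |
|---|---|---|
| Generalized DIANA | $\omega_{\max}+L_{\max}/\mu+\chi$ | Shulgin and Richtárik (2022) |
| ADIANA | $\omega_{\max}+(1+\omega_{\max}/\sqrt n)\sqrt{L_{\max}/\mu}$ | He et al. (2023) |
| ADIANA+ | $\omega_{\max}+\sqrt\kappa+\sqrt{\omega_{\max}(\chi+\sqrt{\chi\kappa})}$ | Safaryan et al. (2021) |
| EX-DIANA | $\sqrt\kappa+\max_i(1+\omega_i)\big(1+\sqrt{L_i/(n\mu)}\big)$ | Theorem 1 |
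| EX-DIANA or Split-DIANA | $\sqrt\kappa+\max_i(1+\omega_i)(1+\sqrt{\kappa_i})$ | Theorems 1 and 2 |
| Lower bound | $\sqrt\kappa+\max_i(1+\omega_i)(1+\sqrt{\kappa_i})$ | Theorem 3 |

**Summary of contributions.** Our main result, Theorem 4, is that the optimal number of rounds is $\Theta(T\log(1/\varepsilon))$, where

$$\boxed{T:=\max\Big\{\sqrt\kappa,\ \max_i\tau_i\max\{1,\sqrt{\kappa_i}\}\Big\}},\qquad \tau_i:=\min\Big\{1+\omega_i,\frac1{\delta_i}\Big\},\quad \kappa_i:=\frac{\min\{L_i,\sum_{j\ne i}L_j\}}{n\mu}.\tag{1}$$

It rests on three contributions.

**1. New algorithm.** EX-DIANA pairs each $\omega_i$ only with the same worker's $L_i$. It needs no snapshot point and no second message. In an example where the best earlier bound in Table 1 is $\kappa^{3/4}$, it achieves $\sqrt\kappa$.

**2. Improved rate for a dominant worker.** If one $L_i$ exceeds the sum of the others, Split-DIANA replaces it by that sum.

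**3. Matching lower bound.** No randomized method improves on (1). The compression terms cannot be improved even with arbitrarily many local gradient steps.

## 2 GENERAL FRAMEWORK

### 2.1 Standard Compression

**Definition 1** (Contractive compressor). We write $\mathcal C\in\mathbb B(\delta)$, for $\delta\in(0,1]$, if the random map $\mathcal C$ satisfies $\mathbf E\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2$ for all $x$. The value $\delta=0$ stands for $\mathcal C\equiv0$, and $1/0=\infty$.

**Definition 2** (Unbiased compressor). We write $\mathcal Q\in\mathbb U(\omega)$ if $\mathbf E\mathcal Q(x)=x$ and $\mathbf E\|\mathcal Q(x)-x\|^2\le\omega\|x\|^2$ for all $x$.

Shulgin and Richtárik (2022) merge the two operators into the induced compressor of Horváth and Richtárik (2021), which lies in $\mathbb U(\omega(1-\delta))$. Our algorithms can use that compressor as it is. When $\delta\omega$ is large, a random rotation can do better. The idea of removing bias by rotating and rescaling appears in Vargaftik et al. (2021).

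**Lemma 1** (Effective variance). *Let $\mathcal C\in\mathbb B(\delta)$ and $\mathcal Q\in\mathbb U(\omega)$. A worker who knows the law of $\mathcal C$ and shares a random seed with the master can implement, with one message, an operator in $\mathbb U(\omega')$ with $1+\omega'\le4\min\{1+\omega,1/\delta\}$.*

It therefore suffices to design algorithms for unbiased compressors.

### 2.2 Compression with Extrapolation

Write $D_\psi(x,y):=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$. Besides its shift $h_i^k$, worker $i$ keeps a private moving average $a_i^k$ of its gradients, updated with weight $\alpha_i=1/(1+2\omega_i)$. It applies shifted compression to the **extrapolated gradient**

$$s_i^k:=2\nabla f_i(x^k)-a_i^k .$$

To see why this helps, define the **gap functions**

$$\phi_i^0:=D_{f_i}(\cdot,x^0),\qquad \phi_i^{k+1}:=(1-\alpha_i)\phi_i^k+\alpha_iD_{f_i}(\cdot,x^k),\qquad \phi^k:=\frac1n\sum_i\phi_i^k.\tag{2}$$

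The function $\phi_i^k\ge0$ is the gap between $f_i$ and an average of its tangent planes, whose slope is $a_i^k$. The mean of the $s_i^k$ is thus the gradient of $f+\phi^k$ at $x^k$. This function is convex and $2L$-smooth, whatever the $L_i$ and $\alpha_i$ are.

Update (2) lowers $\phi_i^k(x^k)$ by $\alpha_i\phi_i^k(x^k)$, and this decrease pays for the compression noise of worker $i$. Each worker pays on its own time scale $1/\alpha_i$, which decouples the workers in the rate.

Averaged lower models are familiar from MISO (Mairal, 2015; Lin et al., 2015). Lan and Zhou (2018) use gradient extrapolation for finite sums, with a separate query point for each component. Here all workers query the same point, which lets the rate depend on $L$ rather than on the mean of the $L_i$.

### 2.3 The Algorithm

The master feeds the resulting estimator to the fast gradient method of Nesterov (2004).

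**Algorithm 1: Extrapolated DIANA (EX-DIANA)**

**Parameters:** $\theta>0$, $\ \gamma=2\theta^2/\mu$, $\ \alpha_i=1/(1+2\omega_i)$.

**Initialize:** $y^0=z^0=x^0$, $\ h^0=h_i^0=0$, $\ a_i^0=\nabla f_i(x^0)$.

**For** $k=0,1,2,\dots$

1. The master broadcasts $x^k=(y^k+\theta z^k)/(1+\theta)$.
2. Worker $i$ sends $m_i^k=\mathcal Q_i\big(2\nabla f_i(x^k)-a_i^k-h_i^k\big)$.
3. Worker $i$ sets $a_i^{k+1}=(1-\alpha_i)a_i^k+\alpha_i\nabla f_i(x^k)$ and $h_i^{k+1}=h_i^k+\alpha_im_i^k$.
4. The master sets $g^k=h^k+\frac1n\sum_im_i^k$ and $h^{k+1}=h^k+\frac1n\sum_i\alpha_im_i^k$.
5. The master sets $y^{k+1}=x^k-\gamma g^k$ and $z^{k+1}=(1-\theta)z^k+\theta x^k-\frac\gamma\theta g^k$.

No worker ever sends an uncompressed vector, and the only constant worker $i$ needs is $\omega_i$.

## 3 CONVERGENCE AND OPTIMALITY

A differentiable function $\psi$ is called $M$-smooth if $D_\psi(x,y)\le\frac M2\|x-y\|^2$ for all $x,y$.

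**Assumption 1** (Functions). Each $f_i$ is convex and $L_i$-smooth, with $L_i>0$. The function $f$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu\le L$.

**Assumption 2** (Compressors). We have $\mathcal Q_i\in\mathbb U(\omega_i)$ and $\mathcal C_i\in\mathbb B(\delta_i)$. Every call to a compressor uses fresh independent randomness.

Since $D_f=\frac1n\sum_iD_{f_i}$ and all terms are nonnegative, we may and do assume

$$L_1\ge\dots\ge L_n,\qquad \frac{L_1}n\le L\le\frac1n\sum_iL_i .$$

Let $x^\star$ minimize $f$, and set

$$S:=\frac1n\sum_{i\ge2}L_i,\qquad R^2:=\|x^0-x^\star\|^2+\frac1{n^2\mu^2}\sum_i\|\nabla f_i(x^\star)\|^2 .$$

As in the analysis of DIANA, the initial error $R^2$ includes the distance from the initial shifts to the optimal ones.

### 3.1 Extrapolated DIANA

**Theorem 1** (EX-DIANA). *Let Assumptions 1 and 2 hold, and let*

$$\frac1\theta\ge\max\Bigg\{\sqrt{\frac{8L}\mu},\ \ \max_i3(1+2\omega_i),\ \ \max_i\sqrt{\frac{112\,\omega_i(1+2\omega_i)L_i}{n\mu}}\Bigg\}.\tag{3}$$

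*Then $\mathbf E\Psi^k\le(1-\theta)^k\Psi^0$, where, with $u=x^\star$ and $\underline f=f(x^\star)$,*

$$\Psi^k:=f(y^k)-\underline f+\phi^k(y^k)+\frac\mu4\|z^k-u\|^2+\underbrace{\frac{3\theta}{2n}\sum_i\frac{\phi_i^k(u)}{\alpha_i}}_{A^k}+\underbrace{\frac{3\gamma}{n^2}\sum_i\frac{\omega_i}{\alpha_i}\|h_i^k-a_i^k\|^2}_{W^k}.\tag{4}$$

*Moreover, $\Psi^0\le2\mu\kappa^2R^2$. In particular, $\mathbf E\|z^k-x^\star\|^2\le8\kappa^2(1-\theta)^kR^2$.*

If $L_1\le nS$, then $\kappa_i=L_i/(n\mu)$ for every $i$. In that case Theorem 1 and Lemma 1 already give the rate (1).

### 3.2 Splitting off a Dominant Worker

Now let $L_1>nS$. We give worker 1 a private copy $\tilde x$ of the model, tied to $x$ by a shifted quadratic penalty. Only the gradient of the penalty has to be compressed. The offset of the penalty is learned by the method of multipliers (Powell, 1969). The aim resembles that of gradient sliding (Lan and Ouyang, 2022), which separates the oracle costs of two summands.

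Put $\bar S:=\max\{S,\mu\}$ and $\Lambda:=20\bar S$, and note that $\bar S\le L$. For $\mathbf x=(x,\tilde x)\in\mathbb R^{2d}$ and an offset $b\in\mathbb R^d$, define

$$F_0(\mathbf x):=f_1(\tilde x),\qquad F_1(\mathbf x):=\frac{n\Lambda}2\|x-\tilde x+b\|^2,\qquad F_i(\mathbf x):=f_i(x)\quad(i\ge2).\tag{5}$$

The function $F_1$ is $2n\Lambda$-smooth, and $F:=\frac1n\sum_{i=0}^nF_i$ is $41L$-smooth.

**Algorithm 2: Split-DIANA**

1. Start from $\mathbf x^0=(x^0,x^0)$ and $b=\nabla f_1(x^0)/(n\Lambda)$.
2. Run Algorithm 1 on $F$, with sums over $i=0,\dots,n$ and with $\mu':=\mu/12$ in place of $\mu$. Component $0$ is not compressed, so $\omega_0=0$. Component $i\ge1$ uses the operator $(\xi,\tilde\xi)\mapsto(\mathcal Q_i(\xi),\tilde\xi)$, which lies in $\mathbb U(\omega_i)$.
3. After each epoch of $\lceil5/\theta\rceil$ rounds, set $b\leftarrow b+y-\tilde y$, where $(y,\tilde y)$ is the current $\mathbf y$-iterate. Reset nothing else.

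The master stores the first blocks of the iterates. Worker 1 stores the second blocks and $b$, handles components $0$ and $1$, and receives $y$ at the end of each epoch. The vectors of component $0$ have zero first block, and those of components $i\ge2$ have zero second block. Hence every worker still computes one gradient and sends one compressed vector in $\mathbb R^d$ per round.

**Theorem 2** (Split-DIANA). *Let Assumptions 1 and 2 hold and let $L_1>nS$. Choose $\theta$ by equality in (3), with $(\mu,L,L_1)$ replaced by $(\mu',41L,2n\Lambda)$. Then*

$$\frac1\theta=\mathcal O\Big(\sqrt\kappa+\max_i(1+\omega_i)(1+\sqrt{\kappa_i})\Big),$$

*and after $t\ge1$ epochs the master's iterate $z$ satisfies $\mathbf E\|z-x^\star\|^2\le100\,\kappa^3\,2^{-t}R^2$.*

### 3.3 Optimality

**Definition 3** (Method). All parties know $x^0$, the constants, the laws of the compressors and a common random seed. A round of a *method with $N$ local calls* has three steps.

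1. The master sends arbitrary information to the workers.
2. Worker $i$ evaluates $(f_i,\nabla f_i)$ at up to $N$ adaptively chosen points.
3. Worker $i$ chooses a vector and sends its image under $\mathcal C_i$. Having seen that image, it chooses a second vector and sends its image under $\mathcal Q_i$.

After $K$ rounds the master outputs $\hat x$. Every choice may be any measurable function of what the party has seen.

Generalized DIANA and Algorithms 1 and 2 are methods with $N=1$.

**Theorem 3** (Lower bound). *Fix the constants $n,\mu,L,L_i,\omega_i,\delta_i$, suppose $T\ge32$, and let $K\ge1$. There are a dimension $d$ and compressors satisfying Assumption 2 with the following property. For every $K$-round method with $N=1$, some functions satisfying Assumption 1 have $R>0$ and*

$$\mathbf E\|\hat x-x^\star\|^2\ge\frac1{16\kappa}\,e^{-64K/T}R^2 .$$

*The same holds for any fixed finite $N$ if the term $\sqrt\kappa$ in the definition of $T$ is replaced by $\sqrt{\min\{L,S\}/\mu}$.*

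The proof splits a chain between two groups of workers, as in Arjevani and Shamir (2015). It hides the chain along random directions, as in Woodworth and Srebro (2016). Random loss of messages slows progress along the chain, as in He et al. (2023). We build the functions from distances to bounded convex sets, which allows queries of any norm.

Let $K^\star(\varepsilon)$ be the least $K$ with the following property: in every dimension and for all admissible compressors, some $K$-round method with $N=1$ guarantees $\mathbf E\|\hat x-x^\star\|^2\le\varepsilon R^2$ on all admissible functions.

**Theorem 4** (Optimal complexity). *There is an absolute constant $C$ such that, whenever $T\ge32$ and $0<\varepsilon\le(16\kappa)^{-2}$,*

$$\frac1{128}\,T\log\frac1\varepsilon\ \le\ K^\star(\varepsilon)\ \le\ C\,T\log\frac1\varepsilon .$$

The upper bound also holds for $T<32$, where it is $\mathcal O(\log(1/\varepsilon))$.

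If $L_1\le nS$, then $L\le2S$, so by Theorem 3 additional local calls gain at most a constant factor. If $L_1>nS$, they can affect only the term $\sqrt\kappa$, and we do not determine that trade-off. The lower bound is a worst case over compressors and dimensions, and particular compressors may allow faster methods.

## 4 EXAMPLES

In this section $\mathcal C_i\equiv0$, and constants and logarithms are omitted.

### 4.1 Comparison with ADIANA and ADIANA+

Let $n\ge3$. Give two workers $L_i=nL$ and $\omega_i=1$, and give the others $L_i=n\mu$ and $\omega_i=\sqrt\kappa$. Then $\chi=\kappa$. The bounds for DIANA and ADIANA are at least $\kappa$, and the bound for ADIANA+ is $\kappa^{3/4}$. EX-DIANA needs $\sqrt\kappa$ rounds.

There is also a gain with identical compressors. Take $L_1=nL$, $S=\mu<L$ and $\omega_i\equiv\sqrt\kappa$. All earlier bounds in Table 1 are then at least $\kappa$, while Split-DIANA needs $\sqrt\kappa$ rounds.

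### 4.2 Choosing the Compression Levels

Let worker $i$ use random sparsification with $d_i=\lceil d\sqrt{\max\{L_i/n,\mu\}/L}\,\rceil$ coordinates, so that $1+\omega_i=d/d_i$. By Theorem 1, EX-DIANA needs $\sqrt\kappa$ rounds, as many as the uncompressed fast gradient method. Worker $i$ sends

$$d\Big(1+\sqrt{L_i/(n\mu)}\Big)+\sqrt\kappa$$

coordinates in total. For $d\ge\sqrt\kappa$, the sum over all workers is $d$ times the gradient complexity $n+\sum_i\sqrt{L_i/(n\mu)}$ of the sequential finite-sum method of Jin et al. (2022).

# Supplementary Material

## A BASIC FACTS

**Nonnegative smooth functions.** If $\psi\ge0$ is $M$-smooth with $M>0$, then

$$\|\nabla\psi(x)\|^2\le2M\psi(x),\qquad \psi(x+v)\le2\psi(x)+M\|v\|^2.\tag{6}$$

The first inequality follows from $\psi(x-\nabla\psi(x)/M)\ge0$. The second follows from the first, smoothness and Young's inequality. Convexity is not needed.

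**Midpoint gap.** For convex differentiable $\psi$, let $J_\psi(x,y):=\psi(x)+\psi(y)-2\psi(\frac{x+y}2)$. Bounding the midpoint value below by the tangent plane at $y$ gives

$$0\le J_\psi(x,y)\le D_\psi(x,y).\tag{7}$$

If $\psi$ is $\mu$-strongly convex, then $J_\psi(x,y)\ge\frac\mu4\|x-y\|^2$. If $\psi$ is $M$-smooth, then so is $J_\psi$ as a function of $(x,y)$, because its last term is concave.

**Convex combinations.** For $\alpha\in[0,1]$,

$$\|(1-\alpha)a+\alpha b\|^2=(1-\alpha)\|a\|^2+\alpha\|b\|^2-\alpha(1-\alpha)\|a-b\|^2.\tag{8}$$

## B PROOFS

### B.1 Proof of Lemma 1

If $1+\omega\le4/\delta$, use $\mathcal Q$. Otherwise let $U$ be a Haar-distributed orthogonal matrix drawn from the seed. For $x\ne0$, put $Z=U^\top\mathcal C(Ux)$.

Let $V=2xx^\top/\|x\|^2-I$. Since $Vx=x$ and $UV$ has the law of $U$, the vector $V^\top Z$ has the law of $Z$. Hence $\mathbf EZ=c(x)x$ for a scalar $c(x)$. Expanding $\mathbf E\|Z-x\|^2\le(1-\delta)\|x\|^2$ gives

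$$\mathbf E\|Z\|^2\le(2c(x)-\delta)\|x\|^2,$$

so $c(x)\ge\delta/2$.

Draw an independent $\beta\sim\mathrm{Bernoulli}(\delta/(2c(x)))$ and send $\mathcal C(\beta Ux)$. For $x=0$, send $\mathcal C(0)$. The master multiplies the message by $\frac2\delta U^\top$. Since $\mathcal C(0)=0$ almost surely, the result has mean $x$ and second moment at most

$$\frac4{\delta^2}\cdot\frac\delta{2c(x)}\cdot2c(x)\|x\|^2=\frac4\delta\|x\|^2.\qquad\blacksquare$$

### B.2 One Step of Algorithm 1

The following lemma serves both algorithms. The number of summands in it need not equal $n$. We write $\mathbf E_k$ for expectation conditional on the past.

**Lemma 2.** *Let $f=\frac1n\sum_if_i$ be $L$-smooth, with each $f_i$ convex and $L_i$-smooth. Let Assumption 2 and (3) hold. Suppose that $\phi_i^k\ge0$, that $f_i-\phi_i^k$ is affine with slope $a_i^k$, and that $\phi_i^{k+1}$ is given by (2). Let $u$ and $\zeta\ge0$ satisfy*

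$$D_f(u,x)\ge\frac\mu2\|x-u\|^2-\zeta\quad\text{for all }x.\tag{9}$$

*Then, for any constant $\underline f$, the function (4) satisfies*

$$\mathbf E_k\Psi^{k+1}\le(1-\theta)\Psi^k+\theta\Big(f(u)-\underline f+\frac\zeta2\Big),$$

*and the hypotheses on the gap functions hold at step $k+1$.*

*Proof.* The last claim is immediate from (2) and the update of $a_i^k$. Condition (3) says that

$$4\gamma L\le1,\qquad3\theta\le\alpha_i,\qquad56\gamma\omega_iL_i\le n\alpha_i.\tag{10}$$

We drop the index $k$ and mark step $k+1$ by a plus sign. Set

$$\Phi:=f+\phi,\qquad \Delta_i:=\nabla f_i(x)-a_i=\nabla\phi_i(x),\qquad e_i:=h_i-a_i .$$

Then $D_{\phi_i}=D_{f_i}$ and $D_\Phi=2D_f$. Since $h=\frac1n\sum_ih_i$, we also have $s:=\mathbf E_kg=\nabla\Phi(x)$.

**1) Descent step.** For any $v$, (2) gives

$$\phi_i^+(x+v)=(1-\alpha_i)\big[\phi_i(x)+\langle\Delta_i,v\rangle\big]+D_{f_i}(x+v,x).$$

Therefore

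$$\Phi^+(x+v)=\Phi(x)+\langle s,v\rangle+2D_f(x+v,x)-\frac1n\sum_i\alpha_i\big[\phi_i(x)+\langle\Delta_i,v\rangle\big].$$

The inequality $\phi_i(x+2v)\ge0$ can be written as

$$\phi_i(x)+\langle\Delta_i,v\rangle\ge\tfrac12\phi_i(x)-\tfrac12D_{f_i}(x+2v,x).$$

Substitute this bound. Since $\alpha_i\le1$ and $D_{f_i}\ge0$, the Bregman terms total at most $2D_f(x+v,x)+\frac12D_f(x+2v,x)\le2L\|v\|^2$. Taking $v=-\gamma g$ and using (10), we obtain

$$\mathbf E_k\Phi^+(y^+)\le\Phi(x)-\gamma\|s\|^2+\frac\gamma2\mathbf E_k\|g\|^2-\frac1{2n}\sum_i\alpha_i\phi_i(x).\tag{11}$$

**2) Momentum step.** Let $\bar z=(1-\theta)z+\theta x$. Since $\theta(z-x)=x-y$,

$$\theta(u-\bar z)=\theta(u-x)+(1-\theta)(y-x).$$

Expand $z^+=\bar z-\frac{2\theta}\mu g$ and apply (8) to $\bar z-u$:

$$\frac\mu4\mathbf E_k\|z^+-u\|^2\le(1-\theta)\frac\mu4\|z-u\|^2+\theta\frac\mu4\|x-u\|^2+\theta\langle s,u-x\rangle+(1-\theta)\langle s,y-x\rangle+\frac\gamma2\mathbf E_k\|g\|^2 .$$

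By convexity of $\Phi$, the identity $D_\Phi=2D_f$ and (9), respectively,

$$\begin{aligned}\langle s,y-x\rangle&\le\Phi(y)-\Phi(x),\\ \langle s,u-x\rangle&=\Phi(u)-\Phi(x)-2D_f(u,x),\\ \tfrac\mu4\|x-u\|^2&\le\tfrac12D_f(u,x)+\tfrac\zeta2 .\end{aligned}$$

Hence

$$\begin{aligned}\frac\mu4\mathbf E_k\|z^+-u\|^2\le{}&(1-\theta)\Big[\Phi(y)+\frac\mu4\|z-u\|^2\Big]-\Phi(x)+\theta\Big[f(u)+\frac\zeta2\Big]\\&+\theta\phi(u)-\frac{3\theta}2D_f(u,x)+\frac\gamma2\mathbf E_k\|g\|^2.\end{aligned}\tag{12}$$

**3) Gaps at the reference point.** By (2), $A^+=A-\frac{3\theta}2\phi(u)+\frac{3\theta}2D_f(u,x)$. By (10), $A\le\frac12\phi(u)$. Thus

$$A^+\le(1-\theta)A-\theta\phi(u)+\frac{3\theta}2D_f(u,x).\tag{13}$$

**4) Compression noise.** Worker $i$ compresses $2\Delta_i-e_i$, and $e_i^+=e_i+\alpha_i(m_i-\Delta_i)$. Splitting into mean and variance gives

$$\mathbf E_k\|e_i^+\|^2\le\|(1-\alpha_i)e_i+\alpha_i\Delta_i\|^2+\alpha_i^2\omega_i\|2\Delta_i-e_i\|^2 .$$

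Since $\alpha_i\omega_i=(1-\alpha_i)/2$, the last term is at most $\alpha_i(1-\alpha_i)(\|\Delta_i\|^2+\|\Delta_i-e_i\|^2)$. By (8),

$$\mathbf E_k\|e_i^+\|^2\le(1-\alpha_i)\|e_i\|^2+2\alpha_i\|\Delta_i\|^2 .$$

Independence of the compressors gives

$$\mathbf E_k\|g-s\|^2\le\frac1{n^2}\sum_i\omega_i\big(8\|\Delta_i\|^2+2\|e_i\|^2\big).$$

By (6), $\|\Delta_i\|^2\le2L_i\phi_i(x)$. Combining these bounds with (10),

$$\begin{aligned}\mathbf E_kW^++\gamma\mathbf E_k\|g-s\|^2&\le\frac\gamma{n^2}\sum_i\omega_i\Big[\Big(\frac3{\alpha_i}-1\Big)\|e_i\|^2+14\|\Delta_i\|^2\Big]\\&\le(1-\theta)W+\frac1{2n}\sum_i\alpha_i\phi_i(x).\end{aligned}\tag{14}$$

Add (11)–(14), use $\mathbf E_k\|g\|^2-\|s\|^2=\mathbf E_k\|g-s\|^2$, and subtract $\underline f$ from both sides. ∎

### B.3 Proof of Theorem 1 (EX-DIANA)

Lemma 2 with $u=x^\star$, $\zeta=0$ and $\underline f=f(x^\star)$ gives the contraction. It remains to bound $\Psi^0$.

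Let $R_0=\|x^0-x^\star\|$. Apply (6) to $D_{f_i}(\cdot,x^\star)$ and use $L_i\le nL$:

$$\frac1{n^2}\sum_i\|\nabla f_i(x^0)-\nabla f_i(x^\star)\|^2\le2LD_f(x^0,x^\star)\le L^2R_0^2 .$$

This gives the first inequality below. The second follows from $\omega_i\le1/(2\alpha_i)$ and (10):

$$\frac1{n^2}\sum_i\|\nabla f_i(x^0)\|^2\le2L^2R^2,\qquad\frac{3\gamma\omega_i}{\alpha_i}\le\frac{3\theta^2}{\mu\alpha_i^2}\le\frac1{3\mu}.\tag{15}$$

Finally, $\phi^0(y^0)=0$ and $A^0\le\frac12D_f(x^\star,x^0)$. Hence

$$\Psi^0\le\Big(\frac L2+\frac\mu4+\frac L4\Big)R_0^2+\frac{2L^2R^2}{3\mu}\le2\mu\kappa^2R^2 .$$

All terms of (4) are nonnegative, so the bound on $z^k$ follows. ∎

### B.4 Proof of Theorem 2 (Split-DIANA)

Here $\kappa_1=S/\mu$, and $\kappa_i=L_i/(n\mu)$ for $i\ge2$. This gives the stated order of $1/\theta$.

Let $p=f_1/n$ and $r=f-p$, so that $r$ is convex and $\bar S$-smooth. Define the offset error $w:=b-\nabla p(x^\star)/\Lambda$. Since $\nabla p(x^\star)=-\nabla r(x^\star)$, there is a constant $\underline F$, depending on $b$, such that

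$$F(\mathbf x)-\underline F=D_p(\tilde x,x^\star)+D_r(x,x^\star)+\frac\Lambda2\|x-\tilde x+w\|^2\ge0.\tag{16}$$

Within an epoch, let $\Psi$ be the function (4) for $F$, with $\mu'$, $\underline F$ and the reference point $\mathbf u:=(x^\star-w,\,x^\star)$. All its terms are nonnegative. Put $B:=\frac\Lambda2\|w\|^2$.

**1) Condition (9).** With $\xi=x-\tilde x+w$,

$$D_F(\mathbf u,\mathbf x)=D_p(x^\star,\tilde x)+D_r(x^\star-w,x)+\frac\Lambda2\|\xi\|^2 .$$

Use strong convexity of $f$, then (6) for $J_r$, and then (7):

$$\begin{aligned}\frac\mu4\|\tilde x-x^\star\|^2&\le J_p(x^\star,\tilde x)+J_r(x^\star,\tilde x)\\&\le J_p(x^\star,\tilde x)+2J_r(x^\star-w,x)+\bar S\big(\|w\|^2+\|x-\tilde x\|^2\big)\\&\le D_p(x^\star,\tilde x)+2D_r(x^\star-w,x)+3\bar S\|w\|^2+2\bar S\|\xi\|^2 .\end{aligned}$$

Also $\|\mathbf x-\mathbf u\|^2\le2\|\xi\|^2+3\|\tilde x-x^\star\|^2$ and $2\bar S+\mu/6\le\Lambda$. Therefore

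$$\frac\mu{12}\|\mathbf x-\mathbf u\|^2\le2D_F(\mathbf u,\mathbf x)+3\bar S\|w\|^2 .$$

This is (9) with $\mu'$ and $\zeta=\frac32\bar S\|w\|^2$. By (16),

$$F(\mathbf u)-\underline F+\frac\zeta2\le\frac54\bar S\|w\|^2=\frac B8 .$$

Iterate Lemma 2 over one epoch, conditionally on its start. Since $e^{-5}<1/128$,

$$\mathbf E\Psi_{\rm end}\le\frac{\Psi_{\rm start}}{128}+\frac B8.\tag{17}$$

**2) Changing the offset.** Let $\nu=y-\tilde y$ and $\boldsymbol\nu=(\nu,0)$. A hat marks quantities after the change, so $\hat w=w+\nu$ and $\hat{\mathbf u}=\mathbf u-\boldsymbol\nu$. Evaluating (16) at $\mathbf y$ gives

$$\hat B\le\Psi_{\rm end}.\tag{18}$$

The new penalty is $\hat F_1=F_1(\cdot+\boldsymbol\nu)$. Define $\hat\phi_1:=\phi_1(\cdot+\boldsymbol\nu)$ and keep the other gap functions. Then $\hat\phi_1\ge0$, and $\hat F_1-\hat\phi_1$ is affine with the same slope as before. So Lemma 2 applies in the next epoch.

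Each term of $\Psi$ is now at most twice its old value plus a multiple of $\|\nu\|^2$:

- For $F(\mathbf y)-\underline F$, the multiple is $\Lambda$, by (16).
- For $\phi(\mathbf y)$, it is $\Lambda$, by (6), because $\phi_1$ is $n\Lambda$-smooth in the first block.
- For $\frac{\mu'}4\|\mathbf z-\mathbf u\|^2$, it is $\mu'/2$.
- For $A$, it is $S/2$. The terms $i=0,1$ do not change. For $i\ge2$, apply (6) and note that the weights are at most $1/(2n)$.
- $W$ does not change.

These multiples sum to at most $3\Lambda$. Using $\|\nu\|^2\le2\|w\|^2+2\|\hat w\|^2$ and (18),

$$\hat\Psi\le2\Psi_{\rm end}+12(B+\hat B)\le14\Psi_{\rm end}+12B.\tag{19}$$

**3) Recursion over epochs.** For epoch $t=0,1,\dots$, let $P_t$, $E_t$ and $B_t$ be the expectations of $\Psi_{\rm start}$, $\Psi_{\rm end}$ and $B$. Set $V_t:=P_t/128+3B_t/8$. By (17)–(19),

$$V_{t+1}\le\frac{62}{128}E_t+\frac3{32}B_t\le\frac12\Big(\frac{P_t}{128}+\frac5{16}B_t\Big)\le\frac{V_t}2 .$$

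Also $E_t\le V_t$. Hence, at the end of epoch $t$,

$$\mathbf E\|z-x^\star\|^2\le2\mathbf E\|\mathbf z-\mathbf u\|^2+2\mathbf E\|w\|^2\le\frac{96}\mu E_t+\frac4\Lambda B_t\le\frac{97}\mu2^{-t}V_0 .$$

**4) Initial value.** Initially $\|w\|\le LR_0/\Lambda\le\kappa R_0/20$. Thus $B_0\le\mu\kappa^2R^2/40$ and $\|\mathbf x^0-\mathbf u\|^2\le3\kappa^2R^2$. The terms of $P_0$ satisfy:

- $F(\mathbf x^0)-\underline F=D_f(x^0,x^\star)+B_0\le\mu\kappa^2R^2$, and $\phi^0(\mathbf x^0)=0$.
- The distance term and $A^0$ total at most $\frac14(\mu'+41L)\cdot3\kappa^2R^2\le31\mu\kappa^3R^2$.
- $W^0\le16\mu\kappa^2R^2$. Indeed, $\nabla F_1(\mathbf x^0)=(\nabla f_1(x^0),-\nabla f_1(x^0))$, and (15) applies with $\mu'$ in its second inequality.

So $P_0\le48\mu\kappa^3R^2$ and $V_0\le\frac12\mu\kappa^3R^2$. At the end of epoch $t$, exactly $t+1$ epochs are complete, and the theorem follows. ∎

### B.5 Proof of Theorem 3 (Lower Bound)

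By translation, take $x^0=0$. Write $\ell_i=L_i/n$ and $\ell(I)=\sum_{i\in I}\ell_i$. Recall that $\ell_i\le L\le\ell([n])$.

We use the compressors

$$\mathcal C_i(x)=\beta x,\quad\beta\sim\mathrm{Bernoulli}(\delta_i),\qquad\mathcal Q_i(x)=(1+\omega_i)\beta'x,\quad\beta'\sim\mathrm{Bernoulli}\Big(\frac1{1+\omega_i}\Big),$$

with independent coins. They satisfy Assumption 2. Worker $i$ is *heard* in a round if one of its two coins equals $1$, which has probability at most $2/\tau_i$. Otherwise both of its messages are zero.

**1) A hidden sign.** Suppose $\tau_i\ge4$, and let $d=1$. Put $\frac1nf_j(x)=\frac{\ell_j}{\ell([n])}\frac\mu2x^2$ for all $j$, and add $-\mu\sigma x$ to $\frac1nf_i$, where $\sigma$ is a uniform sign. Assumption 1 holds, $x^\star=\sigma$, and $R^2\le3$.

If worker $i$ is never heard, the output does not depend on $\sigma$. Hence, for one of the two signs,

$$\mathbf E|\hat x-x^\star|^2\ge(1-2/\tau_i)^K\ge\tfrac13e^{-4K/\tau_i}R^2.\tag{20}$$

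**2) A hidden chain.** Let $16\mu\le\lambda\le L/4$, and put $q=1-2\sqrt{\mu/\lambda}\in[\frac12,1)$. Choose an integer $M$ with $q^{2(M-2K)}\le\frac12$.

Let $\mathbb R^d$ consist of $M$ blocks of size $d'$. For $j\in[M]$, let $v_j$ have independent uniform entries $\pm1/\sqrt{d'}$ in block $j$ and zeros elsewhere. The $v_j$ are independent and orthonormal. Set $v_0=v_{M+1}=0$, and for $1\le j\le M+1$ define

$$x^\star=\sum_{l=1}^Mq^lv_l,\qquad u_j=v_{j-1}-v_j,\qquad t_j=\frac{(1-q)q^j}4,\qquad c_j=\langle u_j,x^\star\rangle-t_j\|u_j\|^2 .$$

For $j\ge2$ we have $\langle u_j,x^\star\rangle\ge(1-q)q^{j-1}$, and so $c_j\ge c:=(1-q)q^M/2>0$. Let $\rho=\|x^\star\|+1$. The numbers $c_j$ and $\rho$ depend neither on the signs nor on $d'$.

For a parity $\sigma\in\{0,1\}$, define

$$X_\sigma^m=\big\{x:\ \|x\|\le\rho,\ \ \langle u_j,x\rangle\le c_j\text{ for all }1\le j\le m\text{ with }j\equiv\sigma\ (\mathrm{mod}\ 2)\big\},\qquad X_\sigma=X_\sigma^{M+1}.$$

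The $u_j$ of one parity are mutually orthogonal. Therefore the point $x^\star-\sum_{j\equiv\sigma}t_ju_j$ meets every linear constraint of $X_\sigma$ with equality. Its norm is at most $\rho$. Since all $t_j\ge0$, it is the projection of $x^\star$ onto $X_\sigma$.

Let $\psi_\sigma=\frac\lambda2\operatorname{dist}^2(\cdot,X_\sigma)$. This function is convex and $\lambda$-smooth, with gradient $\lambda(x-\Pi_{X_\sigma}x)$. Given $I_0,I_1\subseteq[n]$ with $\ell(I_0),\ell(I_1)\ge4\lambda$, set

$$\frac1nf_i=\frac{\ell_i}{\ell([n])}\frac\mu2\|\cdot\|^2+\sum_{\sigma:\,i\in I_\sigma}\frac{\ell_i}{\ell(I_\sigma)}\psi_\sigma,\qquad\text{so that}\qquad f=\frac\mu2\|\cdot\|^2+\psi_0+\psi_1 .$$

Each $f_i$ is convex and $(\frac1{64}+\frac12)L_i$-smooth, and $\mu+2\lambda\le L$. So Assumption 1 holds.

The gradient $\nabla f(x^\star)=\mu x^\star+\lambda\sum_jt_ju_j$ has coefficient $\mu q^j+\lambda(t_{j+1}-t_j)=0$ on $v_j$. Hence $x^\star$ is the minimizer. Moreover,

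$$\sum_\sigma\|\nabla\psi_\sigma(x^\star)\|^2\le2\lambda^2\sum_jt_j^2\le\lambda\mu\|x^\star\|^2 .$$

It follows that $\frac1n\sum_i\|\nabla f_i(x^\star)\|\le(\mu+\sqrt{2\lambda\mu})\|x^\star\|$, and therefore

$$R^2\le(3+4\lambda/\mu)\|x^\star\|^2\le2\kappa\|x^\star\|^2.\tag{21}$$

**3) What one query reveals.** Condition on all compressor coins. Say that a random object has *level $m$* if it is a function of the seed and $v_1,\dots,v_m$.

Let $x$ have level $m$, and let $m'\in\{m,m+1\}$ have parity $\sigma$. The *truncated projection* $\pi=\Pi_{X_\sigma^{m'}}x$ has level $m'$ and norm at most $\rho$.

Each omitted constraint has index $j\ge m'+2$. For such $j$, the vector $u_j$ is independent of $\pi$, so $\mathbf E\langle u_j,\pi\rangle^2\le\rho^2/d'$. Also $c_j\ge c$. If $\pi$ satisfies all omitted constraints, it equals $\Pi_{X_\sigma}x$. Chebyshev's inequality therefore gives

$$\Pr\big(\pi\ne\Pi_{X_\sigma}x\big)\le\frac{M\rho^2}{c^2d'}.\tag{22}$$

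**4) A simulated run.** An oracle answer is determined by the query and its projections. We simulate the method with truncated projections, in one of two configurations.

*(a) $N=1$ and $I_0=I_1=[n]$.* In round $k\in\{1,\dots,K\}$, truncate with $m=k-1$. By induction, the queries of round $k$ have level $k-1$, and everything known after round $k$ has level $k$. The output has level $m_K:=K$.

*(b) $N$ is finite, $I_1=I$ and $I_0=[n]\setminus I$.* Let $H_k$ count the rounds among the first $k$ in which some worker of $I$ is heard. We claim that after round $k$ the master and the workers outside $I$ have level $2H_k$, while the workers in $I$ have level $2H_k+1$.

In round $k+1$, truncate each worker's projections at its claimed level. Workers outside $I$ have an even level and use only $X_0$. Workers in $I$ have an odd level and use only $X_1$. In both cases $m'=m$, so local calls never raise a level. If no worker of $I$ is heard, the master's level is unchanged. Otherwise it becomes at most $2H_k+1\le2H_{k+1}$. This proves the claim, and the output has level $m_K:=2H_K$.

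Choose $d'\ge8nNKM\rho^2/c^2$. There are at most $2nNK$ projections. By (22), with probability at least $3/4$ all simulated projections are exact, and then the simulated and true runs coincide.

The tail $\bar x=\sum_{j>m_K}q^jv_j$ is symmetric and independent of the simulated output. Their inner product is thus nonpositive with probability at least $1/2$. So with probability at least $1/4$ the true output satisfies $\langle\hat x,\bar x\rangle\le0$. On this event $\langle x^\star-\hat x,\bar x\rangle\ge\|\bar x\|^2$, and by the choice of $M$,

$$\|\hat x-x^\star\|^2\ge\|\bar x\|^2\ge\tfrac12q^{2m_K}\|x^\star\|^2 .$$

Now average over the coins. Use Jensen's inequality, the bound $q\ge e^{-4\sqrt{\mu/\lambda}}$ and (21). For some fixed choice of the $v_j$,

$$\mathbf E\|\hat x-x^\star\|^2\ge\frac1{16\kappa}\exp\Big(-8\sqrt{\mu/\lambda}\ \mathbf Em_K\Big)R^2.\tag{23}$$

**5) Choosing the instance.** One of the following cases holds.

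- *$T=\tau_i\max\{1,\sqrt{\kappa_i}\}$ with $\kappa_i<64$.* Then $\tau_i\ge T/8\ge4$, and the exponent in (20) is at least $-32K/T$.
- *$T=\tau_i\sqrt{\kappa_i}$ with $\kappa_i\ge64$.* Use (b) with $I=\{i\}$ and $\lambda=\mu\kappa_i/4$. Since $\mathbf Em_K\le4K/\tau_i$, the exponent in (23) is at least $-64K/T$.
- *$T=\sqrt\kappa$.* Use (a) with $\lambda=L/4$. The exponent in (23) is $-16K/T$.

The first two cases are valid for every finite $N$. For the last claim of the theorem, it remains to treat $T=\sqrt{\min\{L,S\}/\mu}$. Let $I$ be the set of odd indices. The ordering of the $L_i$ gives $\ell(I)\ge\ell([n]\setminus I)\ge S/2$. Use (b) with $\lambda=\min\{L,S\}/8$. Since $m_K\le2K$, the exponent in (23) is at least $-46K/T$. ∎

### B.6 Proof of Theorem 4 (Optimal Complexity)

By Lemma 1, each worker can use an unbiased compressor with $1+\omega_i'\le4\tau_i$, independently across workers and rounds. If $L_1\le nS$, apply Theorem 1 with equality in (3). Otherwise apply Theorem 2. In both cases $1/\theta=\mathcal O(T)$, so $\mathcal O(T\log(\kappa/\varepsilon))$ rounds suffice. For $\varepsilon\le(16\kappa)^{-2}$, this is $\mathcal O(T\log(1/\varepsilon))$.

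Conversely, Theorem 3 gives

$$K^\star(\varepsilon)\ge\frac T{64}\log\frac1{16\kappa\varepsilon}\ge\frac T{128}\log\frac1\varepsilon .\qquad\blacksquare$$
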